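# The Coordinates of Matching Pursuit Shrinkage: A Growth Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Matching Pursuit (MP) encodes a signal by the coordinates it accumulates on the atoms of a dictionary. Zeng and Malgouyres proved that these coordinates exist when the selected coefficients are thresholded, and left the general case open. We show that the answer depends on the volume growth of the graph carrying the atoms. On a connected graph of bounded degree, MP has $\ell^2$-bounded coordinates in every frame of atoms with uniformly bounded supports if and only if the graph has uniformly subexponential growth. The same condition is necessary and sufficient for MP to match, in all these frames and with constants independent of the signal, every algebraic rate of best $n$-term approximation. No incoherence is assumed. For translation-invariant frames on $\mathbb Z^d$ with finite filters, we also obtain a pointwise denoising bound for thresholds above the noise level, and we show that the worst-case error on sparse signals is $\exp(-\Theta(n^{1/(d+1)}))$. In contrast, every real orthonormal wavelet basis of $L^2(\mathbb R)$ can be joined with a second, finitely generated one so that, for some signal, a coordinate of MP has every real number as a cluster point. Hence, among odd shrinkage functions, only the thresholding functions guarantee that the coordinates exist.

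**Index Terms**—Dictionary, frame, Matching Pursuit, shrinkage, volume growth, wavelet.

## I. INTRODUCTION

A sparse representation algorithm returns an approximation of the signal and a list of coordinates. Many applications use the coordinates. A coder transmits them, a detector reads their positions, and an image decomposition method [1] groups them into layers.

For Matching Pursuit (MP) [2], the theory mostly concerns the approximation. It always converges [2], [3], but possibly slowly. After [4], [5], Klusowski and Siegel [6] showed that the worst-case exponent for signals with summable coefficients is $0.182\ldots$, whereas best $n$-term approximation achieves $1/2$. Their slow signals are combinations of two atoms.

Better rates are known when the atoms are far from dependent. MP converges exponentially on sufficiently sparse signals in quasi-incoherent dictionaries [7], and attains the exponent $1/2$ when the cumulative coherence is small [8]. Sparse eigenvalue conditions give exponents depending on the eigenvalues [9]. The orthogonal variant of MP is near-optimal under a restricted isometry condition [10], [11], and the convolutional theory of [12] relies on coherence. These assumptions exclude most translation-invariant dictionaries, where neighboring atoms are strongly correlated or linearly dependent. Thresholding the canonical coefficients works well in localized frames [13], but MP does not compute those coefficients.

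Our starting point is the MP shrinkage of Zeng and Malgouyres [14], which applies a shrinkage function to each selected coefficient. An atom may be selected infinitely often, so its coordinate is the sum of a series. They prove that the series converges when the shrinkage function has a threshold $\tau>0$, with the $\ell^1$ bound $\|v\|^2/\tau$ for a signal $v$. They note that existence might have another proof [14, footnote 2], and they raise the question of the convergence speed in structured dictionaries.

We show that both questions are decided by the growth of the graph on which the atoms are localized.

- If the growth is uniformly subexponential, as for pixel grids and time-frequency lattices, the coordinates are bounded pointwise by an envelope of the signal. This holds in every exponentially localized dictionary whose correlations control the supremum norm, however redundant. MP is then stable and attains all algebraic rates allowed by the decay of the signal.
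- If the growth is not uniformly subexponential, stability and optimal rates both fail in some frames of boundedly supported atoms. On the tree of dyadic intervals, coordinates diverge even in a union of two orthonormal wavelet bases.

The positive results rest on one observation: greedy selection makes the energy of the residue decrease for all slowly varying weights at once. Exponential weights are a classical tool for linear equations [15], [16]. Here the selection rule absorbs the error caused by the weight.

Section II recalls the algorithm and Section III introduces the dictionaries. Section IV proves the weighted energy inequality. Sections V to VII bound the coordinates, the residue and the denoising error. Section VIII constructs divergent coordinates, and Section IX states the dichotomy.

## II. PREPARATION

### A. The MP shrinkage

Let $\mathcal H$ be a real Hilbert space. A dictionary is a family $\mathcal D=(\psi_i)_{i\in I}$ of unit vectors, and
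$$\|f\|_{\mathcal D}=\sup_{i\in I}|\langle f,\psi_i\rangle|.$$
A shrinkage function is a nondecreasing map $\theta:\mathbb R\to\mathbb R$ with $|\theta(t)|\le|t|$. Throughout, $\theta$ is odd and not identically zero. Its threshold is $\tau=\sup\{t\ge0:\theta(t)=0\}$, and $\theta$ is a *thresholding function* if $\tau>0$.

Fix $\alpha\in(0,1]$ and $v\in\mathcal H$. Starting from $R^0v=v$, the algorithm chooses $\gamma_n\in I$ such that
$$M_n=\langle R^nv,\psi_{\gamma_n}\rangle\quad\text{satisfies}\quad |M_n|\ge\alpha\|R^nv\|_{\mathcal D},$$
and sets
$$s_n=\theta(M_n),\qquad R^{n+1}v=R^nv-s_n\psi_{\gamma_n}.$$
MP is the case $\theta(t)=t$, $\alpha=1$. All our results, including the negative ones, hold for every admissible choice of the $\gamma_n$.

**Theorem 1** (Zeng and Malgouyres [14, Theorems 2, 3 and 5]): *The residues converge to a limit $R^\infty v$, and $\|R^\infty v\|_{\mathcal D}\le\tau/\alpha$. If $\tau>0$, then $\sum_n|s_n|\le\|v\|^2/\tau$.*

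### B. Coordinates and rates

The coordinates after $n$ steps are
$$\lambda_i^{(n)}=\sum_{k<n:\ \gamma_k=i}s_k .$$
We say that the coordinates *exist* if each $\lambda_i^{(n)}$ has a finite limit $\lambda_i$. Let $\sigma_k(v)$ be the distance from $v$ to the linear combinations of at most $k$ atoms, with $\sigma_0(v)=\|v\|$.

**Definition 1:** The algorithm is *stable* in $\mathcal D$ if there is $C$ such that $\|\lambda^{(n)}\|_{\ell^2}\le C\|v\|$ for all $v$ and $n$. It is *rate optimal* in $\mathcal D$ if, for every $s>0$, there is $C_s$ such that for all $v$ and $n\ge1$,
$$\|R^nv\|\le C_s\,n^{-s}\max_{0\le k\le n}(k+1)^s\sigma_k(v).\tag{1}$$

### C. Growth of a graph

Let $X$ be a connected graph with at least two vertices, degrees at most $\Delta<\infty$, and graph distance $d(\cdot,\cdot)$. Let $V(x,\rho)$ be the number of vertices within distance $\rho$ of $x$, and $V(\rho)=\sup_xV(x,\rho)$. Define
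$$h_0(X)=\limsup_{\rho\to\infty}\frac{\log V(x,\rho)}{\rho},\qquad h(X)=\lim_{\rho\to\infty}\frac{\log V(\rho)}{\rho}.$$
The first number does not depend on $x$. Since $V$ is submultiplicative on the integers, the second limit exists and $V(\rho)\ge e^{h(X)\rho}$ for integer $\rho$. The two numbers agree on vertex-transitive graphs.

The growth is *subexponential* if $h_0(X)=0$, and *uniformly subexponential* if $h(X)=0$. These conditions imply, respectively, that
$$Z_x(\kappa)=\sum_ye^{-\kappa d(x,y)}\qquad\text{and}\qquad Z(\kappa)=\sup_xZ_x(\kappa)$$
are finite for every $\kappa>0$.

## III. LOCALIZED DICTIONARIES

### A. Definitions

Let $\mathcal H$ be a closed subspace of $\ell^2(X;\mathbb R^m)$, with $m$ finite. We write $|f(x)|$ for the Euclidean norm of $f(x)$, and $\|f\|_p$ for the $\ell^p$ norm of these numbers.

**Definition 2:** Suppose each atom $\psi_i$ is given a center $x_i\in X$. The dictionary is

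- *localized* if, for some $a,A>0$ and all $i$,
$$\sum_xe^{a\,d(x,x_i)}|\psi_i(x)|\le A;\tag{2}$$
- *local* if, for some $L$, each $\psi_i$ is supported within distance $L$ of $x_i$;
- *norming* if, for some $B$ and all $f\in\mathcal H$,
$$\|f\|_\infty\le B\|f\|_{\mathcal D}.\tag{3}$$

A *local frame over $X$* is a local dictionary of $\mathcal H=\ell^2(X;\mathbb R^m)$, for some $m$, such that
$$F_1\|f\|^2\le\sum_i\langle f,\psi_i\rangle^2\le F_2\|f\|^2$$
for all $f$, with $0<F_1\le F_2<\infty$. It is *tight* if $F_1=F_2$.

Local dictionaries are localized. Also, $A\ge1$ since the atoms have unit norm.

**Proposition 1:** *Every local tight frame is norming. If $h(X)=0$, every local frame is norming.*

This is a variant of classical results on inverses of band matrices [17], [13]. The Appendix contains a proof.

### B. Examples

1) If the translates of finitely many finite filters on $\mathbb Z^d$ form a frame, they are local and norming. The DCT dictionary and the four-level wavelet dictionary of [14] are of this kind, since each contains an orthonormal basis. The zero-mean letter dictionary of [14] is not norming.

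2) One may add to a localized norming dictionary any family of atoms satisfying (2), even an uncountable one. The constants $a,A,B$ do not change.

3) Let $g\in L^2(\mathbb R;\mathbb C)$ have unit norm, with $g$ and $\hat g$ decaying exponentially. Consider all time-frequency shifts $g_{t,\xi}$ with all phases, and regard $L^2$ as a real space. The Wilson basis $(w_{n,l})$ of [18] is orthonormal, is indexed by a subset of $\mathbb Z^2$, and has a window with the same kind of decay. Estimating once in time and once in frequency gives
$$|\langle g_{t,\xi},w_{n,l}\rangle|\le Ce^{-c(|t-n/2|+||\xi|-l|)}.$$
So (2) holds in Wilson coordinates. Condition (3) follows from the identity, for complex scalar products, $\langle f,w\rangle=\iint\langle f,g_{t,\xi}\rangle\langle g_{t,\xi},w\rangle\,dt\,d\xi$. Continuous Gabor dictionaries with finitely many such windows are therefore localized and norming.

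## IV. A WEIGHTED ENERGY INEQUALITY

One definition covers both clean and noisy data.

**Definition 3:** Let $0<\delta\le1$. A sequence $r_{n+1}=r_n-s_n\psi_{\gamma_n}$ in $\mathcal H$ is a *$\delta$-pursuit* if
$$\|r_n\|^2-\|r_{n+1}\|^2\ge\delta|s_n|t_n,\qquad\text{where }t_n=\|r_n\|_{\mathcal D}.\tag{4}$$
We denote the center of $\psi_{\gamma_n}$ by $y_n$.

The residues of the MP shrinkage form an $\alpha$-pursuit, because $s_n(2M_n-s_n)\ge|s_n||M_n|$. In any $\delta$-pursuit, the left side of (4) equals $2s_n\langle r_n,\psi_{\gamma_n}\rangle-s_n^2$. Hence, when $s_n\ne0$,
$$|s_n|\le2t_n\qquad\text{and}\qquad|\langle r_n,\psi_{\gamma_n}\rangle|\ge\delta t_n/2.\tag{5}$$

For a weight $w$ on $X$, let $\|f\|_w^2=\sum_xw(x)|f(x)|^2$.

**Proposition 2:** *Let $\mathcal D$ be localized and norming, and set*
$$\kappa=\frac{a\delta}{4A(B+1)}.\tag{6}$$
*Let $w$ be a bounded positive weight with $w(x)\le e^{\kappa d(x,y)}w(y)$ for all $x,y$. Every $\delta$-pursuit satisfies*
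$$\|r_{n+1}\|_w^2\le\|r_n\|_w^2-\frac\delta2\,w(y_n)|s_n|t_n.\tag{7}$$

*Proof:* We may assume $s_n\neq0$. Write $\psi=\psi_{\gamma_n}$ and $E(x)=|r_{n+1}(x)|^2-|r_n(x)|^2$. By (4),
$$\sum_xE(x)\le-\delta|s_n|t_n.$$
By (3), (5) and $|\psi(x)|\le1$,
$$|E(x)|\le2|s_n||r_n(x)||\psi(x)|+s_n^2|\psi(x)|^2\le2(B+1)|s_n|t_n|\psi(x)|.$$
Since $\kappa\le a$, convexity of the exponential gives
$$|w(x)-w(y_n)|\le\big(e^{\kappa d(x,y_n)}-1\big)w(y_n)\le\frac\kappa a\,e^{a\,d(x,y_n)}w(y_n).$$
Together with (2), these estimates yield
$$\sum_xw(x)E(x)\le w(y_n)|s_n|t_n\Big(-\delta+2(B+1)A\frac\kappa a\Big),$$
which is (7). ∎

No growth assumption was used.

## V. BOUND ON THE COORDINATES, FOR SUBEXPONENTIAL GROWTH

With $\kappa$ as in (6), define the *envelope* of $f$ by
$$f^*(x)=\sup_ye^{-\kappa d(x,y)/4}|f(y)|.$$
It satisfies $f^*(x)\le e^{\kappa d(x,y)/4}f^*(y)$. Bounding the supremum by a sum gives, for $0<p<\infty$,
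$$\|f^*\|_p^p\le Z(p\kappa/4)\,\|f\|_p^p.\tag{8}$$

In Sections V to VII, the constants $c,C>0$ depend only on $a,A,B$, the function $Z$, and the parameters $\delta,\alpha,p,\nu,\varepsilon$ where these occur. For local dictionaries they may also depend on $V(L)$. They do not depend on the signal, the threshold or the number of atoms.

**Theorem 2:** *Let $\mathcal D$ be localized and norming. For a $\delta$-pursuit, let*
$$\Lambda(x)=\sum_{n:\ y_n=x}|s_n|.$$

*1) If $h_0(X)=0$, then $\Lambda(x)<\infty$ for every $x$.*

*2) If $h(X)=0$, then for all $x$ and $n$,*
$$|r_n(x)|\le Cr_0^*(x),\qquad\Lambda(x)\le Cr_0^*(x),\tag{9}$$
*and*
$$t_n\le Cr_0^*(y_n)\quad\text{whenever }s_n\ne0.\tag{10}$$

*Proof:* Fix $x$ and take $w(y)=e^{-\kappa d(x,y)}$. Let $t>0$, and let $k$ be the first index with $t_k\le t$, if there is one. By (3), $\|r_k\|_w^2\le Z_x(\kappa)B^2t^2$. Summing (7) over $n\ge k$ gives
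$$\sum_{n:\ y_n=x,\ t/2<t_n\le t}|s_n|\le\frac{4B^2Z_x(\kappa)}{\delta}\,t.\tag{11}$$
If there is no such $k$, the sum is empty. Steps with $t_n=0$ have $s_n=0$. Adding (11) for $t,t/2,t/4,\dots$, we obtain
$$\sum_{n:\ y_n=x,\ t_n\le t}|s_n|\le\frac{8B^2Z_x(\kappa)}{\delta}\,t.\tag{12}$$
Since $t_n\le\|r_n\|\le\|r_0\|$, this proves 1).

Assume now that $h(X)=0$. By (7),
$$|r_n(x)|^2\le\|r_n\|_w^2\le\|r_0\|_w^2\le Z(\kappa/2)\,r_0^*(x)^2,$$
which is the first part of (9). If $s_n\ne0$, then (5) and (2) give
$$\frac\delta2t_n\le\sum_z|r_n(z)||\psi_{\gamma_n}(z)|\le C\,r_0^*(y_n)\sum_ze^{\kappa d(z,y_n)/4}|\psi_{\gamma_n}(z)|\le CA\,r_0^*(y_n).$$
This is (10). Thus all nonzero steps centered at $x$ are counted in (12) with $t=Cr_0^*(x)$, which proves the second part of (9). ∎

**Corollary 1:** *Let $h(X)=0$ and let $\mathcal D$ be localized and norming. For every $\theta$, $\alpha$ and $v$, the coordinates of the MP shrinkage exist, and*
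$$\sup_n\|\lambda^{(n)}\|_{\ell^p}\le C\|v\|_p\qquad(1\le p\le\infty).$$
*The series $\sum_ns_n\psi_{\gamma_n}$ converges unconditionally, and $\sum_i\lambda_i\psi_i=v-R^\infty v$. Moreover, for every representation $v=\sum_ic_i\psi_i$,*
$$\sum_n|s_n|\le C\sum_i|c_i|.\tag{13}$$

*Proof:* The series defining each coordinate converges absolutely, and
$$\sum_{i:\,x_i=x}|\lambda_i^{(n)}|\le\Lambda(x)\le Cv^*(x).$$
The $\ell^p$ bounds follow from (8) and $\|v^*\|_\infty=\|v\|_\infty$. Next,
$$\sum_n|s_n||\psi_{\gamma_n}(x)|\le A\sum_ye^{-a\,d(x,y)}\Lambda(y)\le Cv^*(x).$$
Since $v^*\in\ell^2$, dominated convergence allows any rearrangement or grouping of the terms. Finally, $\sum_n|s_n|=\|\Lambda\|_1\le C\|v\|_1\le CA\sum_i|c_i|$. ∎

**Remark 1:** Unlike the bound $\|v\|^2/\tau$, (13) is uniform as $\tau\to0$. For $\tau=0$ we have $R^\infty v=0$, so MP solves the Basis Pursuit problem up to a constant factor.

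**Remark 2:** The lower frame bound cannot be dispensed with. If MP is stable in a complete dictionary, then
$$\|v\|^2=\lim_n\sum_i\lambda_i^{(n)}\langle v,\psi_i\rangle\le C\|v\|\Big(\sum_i\langle v,\psi_i\rangle^2\Big)^{1/2}.$$
Hence, in a complete dictionary formed by the translates of finitely many finite filters on $\mathbb Z^d$, MP is stable if and only if the dictionary is a frame.

## VI. BOUNDS ON THE RESIDUAL NORM

### A. Algebraic rates

**Theorem 3:** *Let $h(X)=0$, let $\mathcal D$ be localized and norming, and assume $|\theta(t)|\ge\nu|t|$ for some $\nu>0$ and all $t$. Let $0<p<2$. Suppose $v=v_1+v_2$ with $v_1,v_2\in\ell^2(X;\mathbb R^m)$ and*
$$\#\{x:|v_1(x)|>t\}\le(Q/t)^p\qquad\text{for all }t>0.$$
*Then, for $n\ge1$,*
$$\|R^nv\|\le C\big(Q\,n^{1/2-1/p}+\|v_2\|\big).\tag{14}$$
*If $\mathcal D$ is also local, the algorithm is rate optimal.*

*Proof:* If $v_1^*(x)>t$, some $y$ satisfies $e^{-\kappa d(x,y)/4}|v_1(y)|>t$. Therefore
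$$\#\{v_1^*>t\}\le Z(p\kappa/8)\sum_{y:\,|v_1(y)|>t}\Big(\frac{|v_1(y)|}t\Big)^{p/2}\le C\Big(\frac Qt\Big)^p,\tag{15}$$
where the last step splits the sum into dyadic ranges of $|v_1(y)|$. Also, $v^*\le v_1^*+v_2^*$ and $\|v_2^*\|\le C\|v_2\|$.

We have $|s_k|\ge\nu\alpha t_k$. By (11), at most $C$ steps with $2^jt<t_k\le2^{j+1}t$ have a given center $x$. By (10), there are none unless $v^*(x)>c2^jt$. Hence
$$\#\{k:t_k>t\}\le C\sum_{j\ge0}\#\{v^*>c2^jt\}\le C\Big(\frac{Q^p}{t^p}+\frac{\|v_2\|^2}{t^2}\Big).$$

We may assume $v\ne0$. Take $t=C'(Qn^{-1/p}+\|v_2\|n^{-1/2})$, with $C'\ge1$ so large that the right side is at most $n$. Some $k\le n$ then has $t_k\le t$. By (3) and (9),
$$|R^kv(x)|\le C\min(t,v^*(x)).$$
Integrating (15), we get
$$\|R^nv\|^2\le\|R^kv\|^2\le C\big(Q^pt^{2-p}+\|v_2\|^2\big)\le Cnt^2.$$
This proves (14).

Now let $\mathcal D$ be local. Put $N=V(L)$ and let $Q_0$ be the maximum in (1). Let $\omega_1\ge\omega_2\ge\cdots$ be the values $|v(x)|$ in decreasing order, padded with zeros if necessary. A combination of $k$ atoms is supported on at most $kN$ vertices, so
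$$\sum_{j>kN}\omega_j^2\le\sigma_k(v)^2.$$
For $1\le j\le nN$, take $k=\lfloor j/(2N)\rfloor$. Then
$$\frac j2\,\omega_j^2\le\sigma_k(v)^2\le Q_0^2\Big(\frac j{2N}\Big)^{-2s}.$$
Let $v_1$ consist of the $nN$ largest entries of $v$. It satisfies the hypothesis with $1/p=s+1/2$ and $Q=CQ_0$, while $\|v-v_1\|\le\sigma_n(v)\le Q_0n^{-s}$. So (14) gives (1). ∎

### B. Sparse signals

For sparse signals, the growth function determines the worst-case number of iterations. Let $\mathbf 1_x$ be the indicator of the vertex $x$. Consider the dictionary $\mathcal D_X$ of $\ell^2(X;\mathbb R)$ formed by
$$\psi_{xy}=\frac{2\cdot\mathbf 1_x-\mathbf 1_y}{\sqrt5},\qquad(x,y)\text{ an ordered pair of neighbors}.$$
Since $\mathbf 1_x=\frac{\sqrt5}3(2\psi_{xy}+\psi_{yx})$, it is a norming local frame, and each $\mathbf 1_x$ is a combination of two atoms.

**Theorem 4:** *The following statements hold for MP, with no assumption on the growth of $X$.*

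*1) Let $\mathcal D$ be local and norming, let $\kappa$ be given by (6) with $\delta=1$, and let $v$ be a combination of $k$ atoms. For $\rho>0$, we have $\|R^nv\|\le e^{-\rho}\|v\|$ as soon as*
$$n\ge4B^2k\,\rho\,V\Big(L+\frac{2\rho+1}\kappa\Big).$$

*2) Let $\mathcal D=\mathcal D_X$, $v=\mathbf 1_o$ and $\rho\ge4$. If $\|R^nv\|\le e^{-\rho}$, then*
$$n\ge\frac\rho4\,V\Big(o,\frac\rho{7\Delta+7}\Big).$$

*Proof:* Write $r_n=R^nv$.

1) Assume $\|v\|=1$. Let $S$ be the support of $v$, and $\rho'=(2\rho+1)/\kappa$. The set $S'=\{x:d(x,S)\le\rho'\}$ has at most $N=kV(L+\rho')$ elements. Apply Proposition 2 with
$$w(x)=e^{\kappa\min(d(x,S),\rho')}.$$
It shows that the energy of $r_n$ outside $S'$ is at most $e^{-2\rho-1}$. As long as $\|r_n\|>e^{-\rho}$, at least half of the energy is therefore in $S'$, and $\|r_n\|^2\le2NB^2t_n^2$. It follows that
$$\|r_{n+1}\|^2=\|r_n\|^2-t_n^2\le e^{-1/(2NB^2)}\|r_n\|^2,$$
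which gives the claim.

2) Suppose the current residue $r$ is nonnegative and nonzero. If $\langle r,\psi_{xy}\rangle<0$, then $\langle r,\psi_{yx}\rangle>|\langle r,\psi_{xy}\rangle|$. So the selected atom $\psi_{xy}$ has positive correlation, and $y$ minimizes $r$ among the neighbors of $x$. Call $x$ the *tail* of the step and $y$ its *head*. The step is
$$(r(x),r(y))\longmapsto\frac{r(x)+2r(y)}5\,(1,2).$$
By induction, the residues stay nonnegative and positive entries stay positive. The value at the tail is divided by at most $5$, and the value at the head increases. If the latter was zero at step $n$, it becomes $t_n/\sqrt5$.

Let $T_x\le\infty$ be the first $n$ with $r_n(x)>0$, and let $c_0=5^{-\Delta-1}$. We claim that
$$t_n\ge c_0^{\,d(o,x)}\ \text{ for }n<T_x,\qquad r_{T_x}(x)\ge c_0^{\,d(o,x)}/\sqrt5\ \text{ if }T_x<\infty.\tag{16}$$
This is clear for $x=o$. For other vertices, the first inequality implies the second.

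Let $z$ be a neighbor of $x$ with $d(o,z)=d(o,x)+1$, and assume (16) for $x$. To prove the first inequality for $z$, we only need to consider $T_x\le n<T_z$. During this period, $x$ has a neighbor of value zero. Each step with tail $x$ thus makes a new neighbor positive, so there are at most $\Delta$ such steps. Hence
$$t_n\ge\langle r_n,\psi_{xz}\rangle=\frac2{\sqrt5}\,r_n(x)\ge\frac25\,5^{-\Delta}c_0^{\,d(o,x)}\ge c_0^{\,d(o,z)}.$$
This proves (16).

Finally, let $\|r_n\|\le e^{-\rho}$ and $d(o,x)\le\rho/(7\Delta+7)$. Since $\rho\ge4$, we have $c_0^{\,d(o,x)}/\sqrt5\ge e^{-\rho/2}$. By (16), $T_x\le n$, and the value at $x$ has dropped from at least $e^{-\rho/2}$ to at most $e^{-\rho}$. So $x$ has been the tail at least $\rho/(2\log5)\ge\rho/4$ times. Summing over $x$ concludes the proof. ∎

**Remark 3:** On $\mathbb Z^d$, MP satisfies
$$\|R^nv\|\le C\exp\big(-c(n/k)^{1/(d+1)}\big)\|v\|$$
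for $k$-term signals in every local frame. The exponent $1/(d+1)$ cannot be improved, even for translation-invariant frames of two-tap filters. The exponential convergence of [7] therefore does not extend to this class. For images, the worst case is $\exp(-\Theta(n^{1/3}))$.

## VII. BOUND ON THE DENOISING ERROR, FOR A THRESHOLDING FUNCTION

For a thresholding function, define
$$\tau_\theta=\inf\{|t|-|\theta(t)|/2:\ \theta(t)\ne0\}.$$
We have $\tau/2\le\tau_\theta\le\tau$. Soft thresholding gives $\tau_\theta=\tau$, and hard thresholding gives $\tau_\theta=\tau/2$.

**Theorem 5:** *Let $h(X)=0$, let $\mathcal D$ be localized and norming, and let $\theta$ be a thresholding function. Let $v=u+b$ with $u,b\in\mathcal H$ and $\|b\|_{\mathcal D}\le(1-\varepsilon)\tau_\theta$, where $0<\varepsilon<1$. Define envelopes with $\delta=\varepsilon\alpha/2$. The output $\hat u=v-R^\infty v$ satisfies, for all $x$,*
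$$|\hat u(x)-u(x)|\le C\min(\tau,u^*(x)),\qquad\sum_{i:\,x_i=x}|\lambda_i|\le Cu^*(x).$$
*No atom centered at $x$ receives a nonzero coefficient if $u^*(x)<c\tau$. Moreover, for $0<p\le2$,*
$$\|\hat u-u\|^2\le C\tau^{2-p}\|u\|_p^p.\tag{17}$$

*Proof:* Let $r_n=R^nv-b$, so that $r_0=u$. If $s_n\ne0$, then $2\tau_\theta\le2|M_n|-|s_n|$, and
$$\begin{aligned}\|r_n\|^2-\|r_{n+1}\|^2&\ge|s_n|\big(2|M_n|-|s_n|-2\|b\|_{\mathcal D}\big)\\&\ge\varepsilon|s_n|\big(2|M_n|-|s_n|\big)\ \ge\ \varepsilon|s_n||M_n|.\end{aligned}$$
At such a step $|M_n|\ge\tau$, so
$$\varepsilon\tau\le\|r_n\|_{\mathcal D}\le|M_n|/\alpha+\tau\le2|M_n|/\alpha.$$
Thus $(r_n)$ is an $(\varepsilon\alpha/2)$-pursuit of the clean signal, and Theorem 2 applies. It gives the bounds by $u^*(x)$, and (10) gives the statement on selected atoms.

By Theorem 1, $\|u-\hat u\|_{\mathcal D}\le2\tau/\alpha$. Hence $\|u-\hat u\|_\infty\le2B\tau/\alpha$. Finally, (17) follows from $\min(\tau,u^*)^2\le\tau^{2-p}(u^*)^p$ and (8). ∎

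**Remark 4:** Consider white Gaussian noise of variance $\sigma^2$ on a discrete torus, and $N\ge2$ atoms. Then $\|b\|_{\mathcal D}\le\sigma\sqrt{2\log N}$ with probability at least $1-(\pi\log N)^{-1/2}$. On this event, the theorem applies to soft thresholding at $\tau=\sigma\sqrt{2\log N}/(1-\varepsilon)$. For fixed $a,A,B$ and fixed dimension, the constants do not depend on the size of the torus. Up to constants and the envelope, these are the two properties proved by Donoho [19] for soft thresholding in an orthonormal basis: a near-ideal error, and coordinates dominated by those of the clean signal.

## VIII. DIVERGENCE OF THE COORDINATES IN TWO ORTHONORMAL BASES

We build a dictionary in which small coefficients on a large generation of a tree can be removed only by moving mass toward a common ancestor. Coupling neighboring scales is a classical source of counterexamples for wavelet frames (see [20]). Atoms that are present but never selected also appear in [5], [6].

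### A. Construction

Fix $\alpha\in(0,1]$ and an integer $K\ge2$. Set
$$q=\alpha/6,\qquad\beta=\sqrt{1+q^2K}.$$
Let $T$ be a countable forest in which each node has at most one parent, and either no child or exactly $K$ children. It need not have roots. Let $\mathcal H_0$ have the orthonormal basis $(e_x,f_x)_{x\in T}$.

A first orthonormal basis of $\mathcal H_0$ consists of
$$\phi_x=(e_x-f_x)/\sqrt2,\qquad\phi_x'=(e_x+f_x)/\sqrt2.$$

To define a second one, let $x$ be a node with children. A bar denotes the average over these children. For each child $y$, set
$$g_y=f_y-\Big(1-\frac1\beta\Big)\bar f-\frac q\beta\,e_x,\qquad g_x'=\frac{e_x+qK\bar f}\beta.$$
These are the images of the $f_y$ and of $e_x$ under the rotation, in the plane of $e_x$ and $\bar f$, that sends $e_x$ to $g_x'$. Put $g_y=f_y$ if $y$ is a root, and $g_x'=e_x$ if $x$ is a leaf. Then $(g_x,g_x')_{x\in T}$ is an orthonormal basis. Since $\bar g=(\bar f-qe_x)/\beta$, we have
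$$f_y-qe_x=g_y+(\beta-1)\bar g.\tag{18}$$

Call the $\phi_x,g_x$ *active* and the $\phi_x',g_x'$ *passive*. For $r\in\mathcal H_0$, let $t(r)$ be the supremum of its absolute correlations with active vectors. Let $\mu(r)$ be the same supremum for the $e_x,f_x$. By (18), and since $e_y=f_y+\sqrt2\phi_y$,
$$\mu(r)\le q\mu(r)+(\beta+\sqrt2)\,t(r).$$
As $q\le1/6$ and $\beta\ge1$, this gives
$$\mu(r)\le3\beta\,t(r).\tag{19}$$

We now hide the passive vectors. Choose a power of two $J>9\beta^2(K+1)/\alpha^2$. Let $(\epsilon_j)$ and $(\zeta_j)$ be orthonormal bases of $\mathbb R^J$ with $|\langle\zeta_j,\epsilon_1\rangle|=J^{-1/2}$ for all $j$. In each of our two bases, replace every active vector $\chi$ by the $J$ vectors $\chi\otimes\epsilon_j$, and every passive vector $\chi$ by the $J$ vectors $\chi\otimes\zeta_j$. This gives two orthonormal bases of $\mathcal H_0\otimes\mathbb R^J$. Let $\mathcal D$ be their union, and identify $\mathcal H_0$ with $\mathcal H_0\otimes\epsilon_1$.

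Let $r\in\mathcal H_0$ be nonzero. A passive vector has at most $K+1$ nonzero entries in the basis $(e_x,f_x)$. By (19), the atoms derived from it have absolute correlation with $r$ at most
$$3\beta\sqrt{(K+1)/J}\;t(r)<\alpha\,t(r).$$
The atoms $\chi\otimes\epsilon_j$ with $j>1$ are orthogonal to $r$. Therefore $\|r\|_{\mathcal D}=t(r)$. When started in $\mathcal H_0$, the MP shrinkage stays there and gives nonzero coefficients only to active vectors.

### B. The coordinate at a node

Fix a node $o$, and let $\lambda^{(n)}_o$ be the coordinate of $\phi_o$. Sums over $y$ below run over $o$ and its descendants, and $|y|$ is the number of generations from $o$ to $y$. Put
$$W_k=\sum_{|y|\le k}q^{|y|},\qquad S_k=\sum_{|y|\le k}q^{2|y|}.$$

**Lemma 1:** *Let $v=\sum_yv_ye_y$, let $k\ge0$, and let $\eta\ge0$ satisfy $|v_y|\le\eta$ for $|y|>k$. Assume that $|M_j|>\eta$ for every $j<n$ with $s_j\ne0$. Then*
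$$\Big|\frac{\lambda_o^{(n)}}{\sqrt2}-\sum_{|y|\le k}q^{|y|}v_y\Big|\le6\beta W_k\|R^nv\|_{\mathcal D}.\tag{20}$$

*Proof:* Call a descendant $y$ with $|y|>k$ *deep*, and likewise its atoms $\phi_y,g_y$. We first show, by an induction of the type used for exact recovery [21], that no deep atom receives a nonzero coefficient before step $n$.

Active atoms that are not deep are orthogonal to $e_y$ and $f_y$ for every deep $y$. So, as long as no deep atom has been used, the residue $r$ satisfies $\langle r,e_y\rangle=v_y$ and $\langle r,f_y\rangle=0$ for deep $y$. Siblings of deep nodes are deep. Hence, by (19),
$$|\langle r,\phi_y\rangle|\le\eta,\qquad|\langle r,g_y\rangle|\le\frac q\beta\,\mu(r)\le\frac\alpha2\|r\|_{\mathcal D}.$$
Neither atom can receive a nonzero coefficient, which completes the induction.

Now consider
$$\ell=e_o+\sum_{1\le|y|\le k}q^{|y|}(e_y+f_y).$$
We have $\langle\ell,\phi_o\rangle=1/\sqrt2$, and $\ell$ is orthogonal to the other $\phi_y$. Suppose $1\le|y|\le k$ and $x$ is the parent of $y$. The component of $\ell$ in the span of $e_x$ and the vectors $f_z$ of the children of $x$ is a multiple of $g_x'$. So $\langle\ell,g_y\rangle=0$. The remaining $g_y$ that are not deep have supports disjoint from that of $\ell$. Therefore
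$$\lambda_o^{(n)}/\sqrt2=\langle v-R^nv,\ell\rangle.$$
Finally, $|\langle R^nv,\ell\rangle|\le2W_k\,\mu(R^nv)$, and (19) gives (20). ∎

**Proposition 3:**

*1) For each $k$ there is a unit signal such that, for every $\theta$ with threshold $\tau\ge0$, the coordinate of $\phi_o$ converges and*
$$\lim_n\lambda_o^{(n)}\ge\sqrt2\,\big(\sqrt{S_k}-6\beta W_k\tau/\alpha\big).$$

*2) If $S_k\to\infty$, there is a signal such that, for every $\theta$ with threshold zero, every real number is a cluster point of $(\lambda_o^{(n)})_n$.*

*Proof:* 1) Take $v_y=q^{|y|}/\sqrt{S_k}$ for $|y|\le k$, and $v_y=0$ otherwise. Lemma 1 applies for all $n$ with $\eta=0$. By Theorem 1, $\lim_n\|R^nv\|_{\mathcal D}\le\tau/\alpha$. The coordinate converges by (20) if $\tau=0$, and by Theorem 1 if $\tau>0$. The bound follows from (20).

2) Choose a real sequence with $z_0=0$ and $|z_j-z_{j-1}|\le1$ that has every real number as a cluster point. Set $k_0=0$ and $v_o=0$. Given $k_{j-1}$, put $\eta_{j-1}=2^{-j}/W_{k_{j-1}}$ and choose $k_j$ with
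$$S_{k_j}-S_{k_{j-1}}\ge\eta_{j-1}^{-2}.$$
Define
$$v_y=\frac{(z_j-z_{j-1})\,q^{|y|}}{S_{k_j}-S_{k_{j-1}}}\qquad\text{for }k_{j-1}<|y|\le k_j.\tag{21}$$
This block has norm at most $\eta_{j-1}\le2^{-j}$, so $v\in\mathcal H_0$. The $\eta_j$ decrease, so $|v_y|\le\eta_j$ for $|y|>k_j$. Also,
$$\sum_{|y|\le k_j}q^{|y|}v_y=z_j.$$

By Theorem 1, there is a first index $n_j$ with $\|R^{n_j}v\|_{\mathcal D}\le\eta_j/\alpha$. Before it, $|M_n|>\eta_j$. Lemma 1 gives
$$\big|\lambda_o^{(n_j)}/\sqrt2-z_j\big|\le3\beta\,2^{-j}/\alpha.$$
The values $\lambda_o^{(n)}$ are therefore dense in $\mathbb R$, which proves the claim. ∎

### C. Wavelet bases

**Theorem 6:** *Let $\mathcal W=\{2^{j/2}\psi(2^j\cdot-k)\}_{j,k\in\mathbb Z}$ be a real orthonormal basis of $L^2(\mathbb R)$. Let $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. There is an orthonormal dyadic wavelet basis $\mathcal W'$ with finitely many generators, each a finite combination of elements of $\mathcal W$, such that the MP shrinkage in $\mathcal W\cup\mathcal W'$ has the following properties.*

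*1) There are a signal, with coefficients in $\mathcal W$ belonging to $\ell^{1+\varepsilon}$, and an atom of $\mathcal W$ whose coordinate has every real number as a cluster point, for every $\theta$ with threshold zero.*

*2) There is $c>0$ such that, for every sufficiently small $\tau>0$, some unit signal produces a coordinate at least $c\tau^{\varepsilon-1}$, for every $\theta$ with threshold $\tau$.*

*Proof:* Choose a power of two $K\ge4$ with $q\ge K^{-\varepsilon/2}$. Let $T$ be the set of dyadic intervals. The children of an interval are its $K$ dyadic subintervals of relative length $1/K$.

Index $\mathcal W$ by dyadic intervals in the usual way. Attach to each node the $2J$ wavelets indexed by its dyadic subintervals of relative length $1/(2J)$. Each wavelet is attached to exactly one node. Map the $2J$ vectors of the first basis at that node to these wavelets, in a fixed order from left to right. This defines a unitary map onto $L^2(\mathbb R)$ which sends the first basis to $\mathcal W$.

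Let $\mathcal W'$ be the image of the second basis. At a node $x$, consider the $(K+1)J$ functions coming from $g_x'$ and from the $g_y$ of its children. They are finite combinations of elements of $\mathcal W$. They are obtained from those at $o=[0,1)$ by the translation and dilation taking $o$ to $x$. So $\mathcal W'$ has the required form.

1) We have $S_k\ge(q^2K)^k\to\infty$, so Proposition 3 applies. The denominator in (21) is at least $(q^2K)^{|y|}$. Hence
$$|v_y|\le(qK)^{-|y|}\le K^{-(1-\varepsilon/2)|y|}.\tag{22}$$
Generation $k$ has $K^k$ nodes, and each $e_y$ is a unit combination of the $2J$ wavelets attached to $y$. Since $(1-\varepsilon/2)(1+\varepsilon)>1$, the coefficients are in $\ell^{1+\varepsilon}$.

2) For $\tau\le\alpha/(24\beta)$, let $k$ be the largest integer with $K^{k/2}\le\alpha/(24\beta\tau)$. As $qK\ge2$, we have $W_k\le2(qK)^k$. Proposition 3 gives a coordinate at least
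$$\frac{(q\sqrt K)^k}{\sqrt2}\ge\frac{(K^{k/2})^{1-\varepsilon}}{\sqrt2}\ge c\,\tau^{\varepsilon-1}.\qquad∎$$

Theorems 1 and 6 answer the existence question of [14].

**Corollary 2:** *Let $\theta$ be a nonzero odd shrinkage function and $\alpha\in(0,1]$. The coordinates exist for every dictionary and every signal if and only if $\theta$ is a thresholding function.*

**Remark 5:** In part 1), the approximations converge to the signal, but their two layers, in $\mathcal W$ and in $\mathcal W'$, have unbounded norms. If $\psi$ is $C^1$ with compact support, then (22) and the wavelet description of Hölder spaces [22] show that the signal is compactly supported and Hölder continuous of order $(1-\varepsilon)/2$. Part 2) shows that a single coordinate can almost attain the exponent in the bound $\|v\|^2/\tau$.

## IX. THE GROWTH DICHOTOMY

**Theorem 7:** *Let $X$ be a connected graph of bounded degree.*

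*1) The coordinates of MP exist for every signal and every local tight frame over $X$ if and only if $h_0(X)=0$.*

*2) The following are equivalent:*

- *(a) $h(X)=0$;*
- *(b) MP is stable in every local frame over $X$;*
- *(c) MP is rate optimal in every local frame over $X$.*

*When existence or stability fails, it already fails in a union of two local orthonormal bases.*

*Proof:* Sufficiency in 1) follows from Proposition 1 and Theorem 2. Proposition 1, Corollary 1 and Theorem 3 show that (a) implies (b) and (c).

Assume (c), and apply (1) to $\mathcal D_X$ and $v=\mathbf 1_o$. Since $\sigma_2(v)=0$, the accuracy $e^{-\rho}$ is reached within $C_s'e^{\rho/s}$ steps, uniformly in $o$. By Theorem 4,
$$V\big(\rho/(7\Delta+7)\big)\le C_s'e^{\rho/s}\qquad(\rho\ge4).$$
So $h(X)\le(7\Delta+7)/s$ for every $s$, and (a) holds.

For the remaining implications, we place the construction of Section VIII, with $\alpha=1$, inside $X$. Take vertex-disjoint rooted subtrees of $X$ and an integer $L\ge1$. Define the new parent of a vertex of depth $j\ge1$ to be its ancestor of depth $\max(j-L,0)$. The vertex is then in generation $\lceil j/L\rceil$, and each node has at most $K=V(L)$ children. If a node has at least one child but fewer than $K$, add leaves, located at the vertex of that node, to reach $K$.

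Each vertex now hosts at most $K$ nodes. So $\mathcal H_0\otimes\mathbb R^J$ is a coordinate subspace of $\ell^2(X;\mathbb R^{2JK})$, and each atom is supported in a ball of radius $L$. Add the unused coordinate vectors to both bases. They are orthogonal to all our residues, and the result is a union of two local orthonormal bases. If one of the original trees has $N$ vertices of depth at most $\rho$, then at its root
$$S_{\lceil\rho/L\rceil}\ge N\,q^{2\rho/L+2}.\tag{23}$$

Suppose $h_0(X)>0$. Use a single tree of shortest paths from a vertex $o$, and choose $L$ with $q^{2/L}>e^{-h_0(X)/2}$. By (23), $S_k\to\infty$. Proposition 3 gives a divergent coordinate, which completes 1).

Suppose $h=h(X)>0$. We construct disjoint finite trees, of depth at most $\rho_j\to\infty$, with at least $e^{h\rho_j/2}$ vertices. Let $U$ be the finite set of vertices already used. Take a tree of shortest paths in a ball of integer radius $\rho$ with at least $e^{h\rho}$ vertices. Deleting $U$ leaves at most $1+\Delta|U|$ rooted subtrees, each of depth at most $\rho$. One of them has at least
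$$\frac{e^{h\rho}-|U|}{1+\Delta|U|}$$
vertices, and this exceeds $e^{h\rho/2}$ for large $\rho$.

Now choose $L$ with $q^{2/L}>e^{-h/2}$. By (23), the numbers $S_k$ are unbounded over the roots of these trees. Part 1) of Proposition 3, with $\tau=0$, gives unit signals with arbitrarily large coordinates. So (b) fails. ∎

## X. CONCLUSION AND DISCUSSION

For frames of boundedly supported atoms, volume growth decides whether MP is always stable and always rate optimal. On grids both properties hold, whatever the coherence. Thresholding is then unnecessary for the existence of the coordinates, and its role is to remove noise. On the tree of dyadic intervals the coordinates can diverge, and among odd shrinkage functions only a positive threshold rules this out.

Some limitations remain. Our constants deteriorate as the supports of the atoms grow, so they are not uniform in the number of wavelet scales. The second basis in Theorem 6 is built for the purpose. We do not know whether coordinates can diverge in standard dictionaries with infinitely many scales, such as the union of two Daubechies bases or the multiscale Gabor dictionary of [2]. Finally, Theorem 7 concerns all algebraic rates together. It leaves open which graphs guarantee the single rate $n^{-1/2}$.

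## APPENDIX

*Proof of Proposition 1*

The atoms centered at a given vertex are unit vectors in a coordinate subspace of dimension at most $mV(L)$. Summing the upper frame inequality over an orthonormal basis of that subspace shows that there are at most $P=F_2mV(L)$ of them. So each vertex is within distance $L$ of the centers of at most $PV(L)$ atoms.

If the frame is tight, then $f=F_1^{-1}\sum_i\langle f,\psi_i\rangle\psi_i$. Thus $|f(x)|\le F_1^{-1}PV(L)\|f\|_{\mathcal D}$.

For a general local frame, assume $h(X)=0$. Fix $o\in X$ and $\eta>0$, and let $w(x)=e^{-\eta d(o,x)}$. On the support of $\psi_i$ we have $|w(x)-w(x_i)|\le(e^{\eta L}-1)w(x)$. Therefore
$$|\langle wf,\psi_i\rangle|\le w(x_i)\|f\|_{\mathcal D}+(e^{\eta L}-1)\Big(\sum_{x:\,d(x,x_i)\le L}|w(x)f(x)|^2\Big)^{1/2}.$$
Taking the $\ell^2$ norm in $i$ gives
$$\sqrt{F_1}\,\|wf\|\le\sqrt{PZ(2\eta)}\,\|f\|_{\mathcal D}+(e^{\eta L}-1)\sqrt{PV(L)}\,\|wf\|.$$
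For $\eta$ small, independently of $o$ and $f$, the last term is at most half of the left side. Since $|f(o)|\le\|wf\|$, we obtain (3) with $B=2\sqrt{PZ(2\eta)/F_1}$. ∎
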